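# GENERATIVE FLOWS WITHOUT A SCORE ORACLE: GLOBAL CONVERGENCE OF JOINTLY TRAINED DENOISING TRANSPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Flows that Gaussianize a latent distribution are driven by a score network that is retrained while the distribution moves. Their convergence theory assumes that this network stays accurate. We remove that assumption for a single-loop scheme, which appends one transport layer after each stochastic gradient step on a denoising loss. We assume a target whose log-density has bounded Hessian, data with finite KL divergence to the target, a bounded last hidden layer, and decreasing step sizes. The output layer is trained by projected SGD with weight decay. The noise level, the network size and the ratio of learning rates are arbitrary. We show that the KL divergence plus a multiple of the squared norm of the output layer is a Lyapunov function, up to a summable error, however the hidden layers are trained. It follows that a tanh network of any fixed size, even one neuron, drives the distribution weakly to the exact target, provided its hidden weights receive bounded updates, weight decay and some noise. If instead one random unit is periodically redrawn, the time-averaged kernel Stein discrepancy decays polynomially. Weak convergence does not make the inverse flow a correct generator, so we also prove convergence in total variation. This last result uses one cosine unit on a prescribed, extremely slow schedule, damps the rest of the network, and gives no rate.

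## 1 INTRODUCTION

An autoencoder becomes a generative model once its latent distribution has been transported to a Gaussian and its decoder has been adapted to the transport. The PC-VAE method (Anonymous, 2027) obtains this transport from the Wasserstein gradient flow (WGF) of a smoothed KL divergence. Its velocity field can be learned by denoising score matching (DSM) at one noise level. Its authors prove that the flow reaches the Gaussian, by observing that the *unsmoothed* KL divergence decreases along it.

Two gaps separate that theorem from a guarantee for a trained generator. First, it uses the exact score of the current distribution at every instant. In training, a finite network solves a non-convex problem whose data are being moved by the network itself, and a lagging network could make the system cycle or collapse. Second, weak convergence of the latents does not imply correct generation. If $S$ is an invertible mixing map preserving the Gaussian $q$, then $S^n_\#p_0\to q$ weakly for every density $p_0$. Yet the exact decoder $S^{-n}$, applied to Gaussian noise, generates $q$ rather than $p_0$. We therefore ask:

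> Does a flow driven by a jointly trained denoising network reach its target, and can its inverse generate the data, without any assumption that the network is accurate?

We answer the first part for a broad class of networks, and the second for networks containing a specially scheduled unit. There are two mechanisms.

a) The correlation between the network and its regression label is the rate at which the flow loses KL divergence. The same correlation drives the growth of the output layer. The two effects cancel, whatever the hidden layers do.

b) To imitate convergence by mixing, the flow must push the discrepancy to scales that the network cannot see. We bound this transfer, uniformly in the scale, by the energy dissipated in (a).

Our contributions, all under Assumptions 1–3 below, are the following.

- We extend the PC-VAE velocity and loss to any target with a known Lipschitz score, with no bias from the fixed noise level (Section 4).
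- We prove an energy law for single-sample, single-loop training. It holds for every hidden-layer optimizer and every learning-rate ratio (Theorem 1).
- We prove global weak convergence for networks of fixed size whose hidden weights are perturbed by noise, and a polynomial rate when one unit is periodically redrawn (Theorem 2).
- With a scheduled cosine unit and the remaining features damped, we prove that the inverse flow is a consistent generator in total variation (Theorem 3).

## 2 RELATED WORKS

**Flows driven by learned scores.** Neural particle methods alternate network updates with transport steps (di Langosco et al., 2021; Boffi & Vanden-Eijnden, 2023; Cheng et al., 2023). The available guarantees are stated in terms of the error of the learned field. For adversarial training, the classical results are local or use two time scales (Heusel et al., 2017; Mescheder et al., 2018). Distribution matching distillation likewise updates its score network more often than its generator (Yin et al., 2024). We know of no earlier global convergence theorem for a flow driven by a jointly trained denoising network of fixed size.

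**Entropy as a Lyapunov function.** Our starting point is the entropy identity of Anonymous (2027). Related identities give weak convergence of the sliced Wasserstein flow to a Gaussian (Cozzi & Santambrogio, 2025), and of kernel flows to the uniform measure (Lin & Rigollet, 2026). They also give Stein or Fisher discrepancy rates for Stein variational gradient descent (Liu & Wang, 2016; Korba et al., 2020) and for drifting models (Balasubramanian, 2026). In these analyses the velocity is an explicit functional of the current distribution. Stéphanovitch & Aamari (2026) show that a fixed bandwidth can make such flows very slow.

**Borrowed ideas.** The cancellation in (a) has the structure of the Nosé–Hoover thermostat and its generalizations (Hoover, 1985; Kusnezov et al., 1990). It also resembles Lyapunov design with persistent excitation in adaptive control (Narendra & Annaswamy, 1989). Regressing on the target score at the clean point is the idea of target score matching (De Bortoli et al., 2024). Our two exploration rules are modeled on shrink-and-perturb (Ash & Adams, 2020) and unit re-initialization (Dohare et al., 2024). The estimate in (b) adapts the commutator bounds of DiPerna & Lions (1989).

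## 3 BACKGROUND AND MOTIVATION

Let $\mathbf x\sim p$ and $\mathbf z\sim\mathcal N(0,I)$ be independent, and let $p_\epsilon$ be the law of $\mathbf y=a\mathbf x+\sigma\mathbf z$. PC-VAE takes $q=\mathcal N(0,I)$ and $a^2+\sigma^2=1$, and follows the WGF of $\mathcal F(p)=D_{\rm KL}(p_\epsilon\|q)$. Write its score model as $-y+r(y)$. The velocity and the DSM loss then become

$$v(x)=-a\,\mathbb E_{\mathbf z}\,r(ax+\sigma\mathbf z),\qquad \tfrac12\mathbb E\|r(\mathbf y)-\boldsymbol\xi\|^2,\qquad \boldsymbol\xi=a\mathbf x-\tfrac{a^2}{\sigma}\mathbf z .$$

For a general target $q=e^{-V}$, any $a\in(0,1]$ and any $\sigma>0$, we keep this velocity and loss and use the label

$$\boldsymbol\xi=a\nabla V(\mathbf x)-\tfrac{a^2}{\sigma}\mathbf z. \tag{1}$$

For bounded features $\varphi:\mathbb R^d\to\mathbb R^m$, set $(K\varphi)(x)=a\,\mathbb E_{\mathbf z}\varphi(ax+\sigma\mathbf z)$. Gaussian integration by parts gives

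$$b(\varphi,p):=\mathbb E[\boldsymbol\xi\,\varphi(\mathbf y)^\top]=\mathbb E_p\big[\nabla V\,(K\varphi)^\top-(\nabla K\varphi)^\top\big]\in\mathbb R^{d\times m}. \tag{2}$$

Matrix norms and inner products are Frobenius unless marked otherwise.

**The cancellation.** Let $r=W\varphi$, and train $W$ by gradient flow with learning rate $\eta$ and weight decay $\lambda$. Formally, the two expressions in (2) give

$$\frac{d}{dt}D_{\rm KL}(p_t\|q)=-\langle W,b\rangle,\qquad \frac{d}{dt}\frac{\|W\|^2}{2\eta}=\langle W,b\rangle-\mathbb E\|r(\mathbf y)\|^2-\lambda\|W\|^2 .$$

The sum is non-positive. Neither the accuracy of $r$ nor the time derivative of $\varphi$ appears in it. We prove the corresponding statement directly for the discrete stochastic algorithm.

## 4 JOINTLY TRAINED DENOISING FLOW

### 4.1 ALGORITHM OUTLINE

The algorithm maintains a network $r_k=W_k\varphi_k$ and an encoder $\Psi_k$, with latent law $p_k=(\Psi_k)_\#p_0$. In place of Picard iteration, it extends the encoder by one residual layer per step. Fix any $\eta,\lambda,B>0$, and let $\Pi$ be the projection onto $\{\|W\|\le B\}$.

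**Algorithm 1.** Start from $W_0=0$ and $\Psi_0=\mathrm{id}$. For $k=0,1,\dots$:

1. Draw a fresh data point from $p_0$, and let $\mathbf x_k$ be its image under $\Psi_k$. Draw $\mathbf z_k\sim\mathcal N(0,I)$, and form $\mathbf y_k=a\mathbf x_k+\sigma\mathbf z_k$ and the label $\boldsymbol\xi_k$ from (1).
2. Set $G_k=(r_k(\mathbf y_k)-\boldsymbol\xi_k)\varphi_k(\mathbf y_k)^\top+\lambda W_k$ and $W_{k+1}=\Pi(W_k-\eta\gamma_kG_k)$.
3. Set $T_k=\mathrm{id}-\gamma_kW_k\psi_k$ and $\Psi_{k+1}=T_k\circ\Psi_k$, with $\psi_k$ as specified below.
4. Update the hidden layers to obtain $\varphi_{k+1}$.

To generate, draw a point from $q$ and apply $\Psi_k^{-1}$.

### 4.2 MATHEMATICAL FORMULATION

**Assumption 1 (target and data).** The density $q=e^{-V}$ has $V\in C^2$ and $\|\nabla^2V\|_{\rm op}\le L$. Moreover, $\mathcal E_0:=D_{\rm KL}(p_0\|q)<\infty$.

**Assumption 2 (network).** The features $\varphi_k$ are measurable, are chosen before the draws of step $k$, and satisfy $\|\varphi_k(y)\|\le1$ for all $y$. The layers take one of two forms.

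- *Averaged layers:* $\psi_k=K\varphi_k$. In this case set $M=1/\sigma$.
- *Sampled layers:* $\psi_k(x)=a\varphi_k(ax+\sigma\mathbf z_k')$, for one fresh Gaussian vector $\mathbf z'_k$. In this case we also require $\varphi_k\in C^1$ and $\|\nabla\varphi_k\|\le M$.

**Assumption 3 (step sizes).** Steps are grouped into rounds of unit duration. Round $j$ has $n_j$ steps of size $1/n_j$, where $4\mid n_j$, $n_j\ge2BM$, and $S:=\sum_j1/n_j<\infty$.

The target may be multimodal, and no functional inequality is assumed. With sampled layers, the first $k$ steps use $k$ data points and $O(k^2)$ network evaluations.

Let $\mathbb E_k$ denote conditional expectation given everything before the draws of step $k$. Define the energy

$$\mathcal E_k=D_{\rm KL}(p_k\|q)+\frac{\|W_k\|^2}{2\eta}.$$

A superscript $(j)$ denotes a value at the start of round $j$. Let $f$ be the tent function supported on $[\frac12,1]$ with $f(\frac34)=4$. Indexing the steps of round $j$ by $i=0,\dots,n_j-1$, define

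$$\bar\varphi_j=\frac1{n_j}\sum_i f(i/n_j)\,\varphi_i .$$

Since $4\mid n_j$, this is a convex combination of the features used in the second half of the round.

## 5 MAIN THEORETICAL RESULTS

In Theorems 1 and 2, $C$ depends only on $L,\sigma,\eta,\lambda,B,M,S$. In particular, it does not depend on the dimension or on the size of the network.

**Theorem 1 (energy law).** *Under Assumptions 1–3, for every rule that updates the hidden layers,*

$$\mathbb E_k\mathcal E_{k+1}\le\mathcal E_k-\gamma_k\big(\mathbb E_k\|r_k(\mathbf y_k)\|^2+\lambda\|W_k\|^2\big)+C\gamma_k^2(d+\mathcal E_k). \tag{3}$$

*Moreover, $\sup_k\mathbb E\,\mathcal E_k\le C(d+\mathcal E_0)$, almost surely $\sup_k\mathcal E_k<\infty$, and*

$$\sum_j\mathbb E\left[\frac{\|b(\bar\varphi_j,p^{(j)})\|^2}{d+\mathcal E^{(j)}}\right]\le C(d+\mathcal E_0). \tag{4}$$

**Proof Sketch of Theorem 1:** Inequality (3) is the discrete form of the cancellation in Section 3. For (4), suppose a feature stays correlated with the label during a round. Its outgoing weight must then move, and weight decay charges for this from a finite energy budget. See Appendix B. □

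It remains to ensure that the network keeps visiting informative features. Call a family of bounded functions *separating* if the only finite signed measure annihilating all of them is zero. Call a law $\nu$ on such functions separating if the same holds with "$\nu$-almost all" in place of "all".

**Theorem 2 (global convergence).** *Let Assumptions 1–3 hold.*

*(a) Noisy training. Let $\varphi_k=\varphi_{\theta_k}$, where $\theta\mapsto\varphi_\theta(y)$ is continuous on a finite-dimensional parameter space, and the coordinates of the maps $\varphi_\theta$ form a separating family. Suppose that*

$$\theta_{k+1}=(1-\alpha\gamma_k)\theta_k-\gamma_kg_k+\tau\sqrt{\gamma_k}\,\boldsymbol\zeta_k,\qquad\alpha,\tau>0.$$

*Here the $\boldsymbol\zeta_k$ are fresh standard Gaussians, and $g_k$ is any uniformly bounded function of the past and the current sample, such as a clipped gradient. Then $p_k\to q$ weakly, in probability.*

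*(b) One redrawn unit. Suppose that, throughout round $j$, the first coordinate of $\varphi_k$ is a fresh draw $u_j\sim\nu$. The other coordinates are arbitrary. Let $\mathrm{KSD}(p)^2=\mathbb E_{u\sim\nu}\|b(u,p)\|^2$. Then, for every $J$,*

$$\frac1J\sum_{j=1}^J\mathbb E\,\mathrm{KSD}(p^{(j)})\le\frac{C(d+\mathcal E_0)}{\sqrt J}. \tag{5}$$

*If $\nu$ is separating, then almost surely $p_k\to q$ weakly.*

**Proof Sketch of Theorem 2:** In (a), every parameter value is nearly held for half a round with probability bounded below. By (4), the latent law cannot keep returning to a set on which some parameter value detects an error. In (b), we average (4) over $u_j$. See Appendix C. □

Part (a), with averaged layers, applies to fully connected tanh networks of any depth and any widths, after rescaling the features (Lemma A.3). One hidden unit suffices, although such a network cannot approximate a general score.

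By (2), the quantity in part (b) is the kernel Stein discrepancy of the kernel $\mathbb E_\nu[Ku(x)Ku(x')]$. For example, take $u(y)=2^{-1/2}\cos(\langle w,y\rangle+\phi)$, with a uniform phase $\phi$ and $w\sim\mathcal N(0,I/(\sigma^2d))$. This law is separating, and its kernel is

$$\tfrac{a^2}{4}\,(1+2/d)^{-d/2}\exp\Big(-\frac{a^2\|x-x'\|^2}{2\sigma^2(d+2)}\Big).$$

Taking $n_j$ of order $J$ for $j\le J$ keeps $S$ bounded. Then (5) gives error $O((d+\mathcal E_0)k^{-1/4})$ within $k$ steps.

A network that does learn recovers the rate of PC-VAE in time average. In the Gaussian setting, suppose $r_k$ always has relative $L^2(p_{k,\epsilon})$ error at most $1-c$ as an estimate of $\nabla\log(p_{k,\epsilon}/q)$. The Gaussian log-Sobolev inequality gives $\mathbb E_k\|r_k(\mathbf y_k)\|^2\ge2c^2\mathcal F(p_k)$. Summing (3) then yields $\sum_k\gamma_k\mathbb E\mathcal F(p_k)\le C(d+\mathcal E_0)/c^2$.

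Our last result concerns the generator. Group the rounds into stages $s=1,2,\dots$. Stage $s$ has a bandwidth $R_s$ and consists of $J_s$ rounds, where

$$J_s=\lceil1/\kappa_s\rceil,\qquad\kappa_s=\frac{a^2e^{-\sigma^2R_s^2/a^2}}{\mathrm{vol}\{\|\omega\|\le R_s\}},\qquad\frac{\log R_s}{1+J_1+\dots+J_{s-1}}\to\infty. \tag{6}$$

Such a schedule can be chosen recursively, without knowing $p_0$ or $q$. In round $j$ of stage $s$, draw $\omega$ uniformly from the ball of radius $R_s$ and a uniform phase $\phi$. Use the features

$$u_j(y)=\frac{e^{\sigma^2(\|\omega\|^2-R_s^2)/(2a^2)}}{\sqrt{1+\|\omega\|^2}}\cos\Big(\frac{\langle\omega,y\rangle}{a}+\phi\Big),\qquad\varphi_k=\frac1{\sqrt2}\big(u_j,\;J_s^{-1/2}\varphi_k'\big). \tag{7}$$

The features $\varphi'_k$ are arbitrary, subject to $\|\varphi_k'\|\le1$. They may come from a trained network, or be absent.

**Theorem 3 (consistency of the generator).** *Let Assumptions 1–3 hold with averaged layers, and use the schedule (6) and the features (7). Then, for every fixed noise level $\sigma>0$ and every $\eta>0$,*

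$$\mathbb E\,\mathrm{TV}\big((\Psi_k^{-1})_\#q,\;p_0\big)=\mathbb E\,\mathrm{TV}(p_k,q)\longrightarrow0 .$$

**Proof Sketch of Theorem 3:** We track the Hellinger affinity between $q$ and the latent law mollified at scale $1/R_s$. At the start of stage $s$, mollification is negligible, by (6). At some round of the stage, the mollified affinity is close to one, by (4). The key step is that the mollified affinity can increase by at most a multiple of the square root of the energy dissipated in the stage, which tends to zero. Hence the unmollified affinity was already close to one when the stage began. See Appendix D. □

## 6 CONCLUSIONS

The KL divergence that certifies convergence of the exact smoothed KL flow also certifies joint training, once the norm of the output layer is added to it. Global convergence then follows from continued exploration of features. It requires neither an accurate score network nor a separation of time scales.

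**Limitations and Future Work.** The rate (5) comes from the redrawn unit and does not quantify any benefit of feature learning. The bandwidths in (6) grow like a tower of exponentials, so Theorem 3 is purely qualitative. Our encoder is the composition of all layers, and we do not analyze its distillation into one network. We also do not settle whether the exact-score PC-VAE flow converges in total variation.

## REFERENCES

Anonymous. Generative auto encoders via Picard iterated Wasserstein gradient flows. Submitted to ICLR, 2027.

J. Ash and R. Adams. On warm-starting neural network training. *NeurIPS*, 2020.

K. Balasubramanian. Finite-particle convergence rates for conservative and non-conservative drifting models. arXiv:2605.22795, 2026.

N. Boffi and E. Vanden-Eijnden. Probability flow solution of the Fokker–Planck equation. *Machine Learning: Science and Technology*, 2023.

Z. Cheng, S. Zhang, L. Yu, and C. Zhang. Particle-based variational inference with generalized Wasserstein gradient flow. *NeurIPS*, 2023.

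G. Cozzi and F. Santambrogio. Long-time asymptotics of the sliced-Wasserstein flow. *SIAM Journal on Imaging Sciences*, 2025.

G. Cybenko. Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals and Systems*, 1989.

V. De Bortoli, M. Hutchinson, P. Wirnsberger, and A. Doucet. Target score matching. Preprint, 2024.

L. di Langosco, V. Fortuin, and H. Strathmann. Neural variational gradient descent. Preprint, 2021.

R. DiPerna and P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. *Inventiones Mathematicae*, 1989.

S. Dohare et al. Loss of plasticity in deep continual learning. *Nature*, 2024.

P. Dupuis and R. Ellis. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.

M. Heusel et al. GANs trained by a two time-scale update rule converge to a local Nash equilibrium. *NeurIPS*, 2017.

W. Hoover. Canonical dynamics: equilibrium phase-space distributions. *Physical Review A*, 1985.

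A. Korba, A. Salim, M. Arbel, G. Luise, and A. Gretton. A non-asymptotic analysis for Stein variational gradient descent. *NeurIPS*, 2020.

D. Kusnezov, A. Bulgac, and W. Bauer. Canonical ensembles from chaos. *Annals of Physics*, 1990.

Z. Lin and P. Rigollet. Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies. arXiv:2609.27008, 2026.

Q. Liu and D. Wang. Stein variational gradient descent: a general purpose Bayesian inference algorithm. *NeurIPS*, 2016.

L. Mescheder, A. Geiger, and S. Nowozin. Which training methods for GANs do actually converge? *ICML*, 2018.

K. Narendra and A. Annaswamy. *Stable Adaptive Systems*. Prentice Hall, 1989.

A. Stéphanovitch and E. Aamari. Convergence rates for generative drifting flows: fixed-scale obstructions and multihead acceleration. arXiv:2609.15193, 2026.

T. Yin et al. Improved distribution matching distillation for fast image synthesis. *NeurIPS*, 2024.

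## A AUXILIARY RESULTS

We use two standard facts (Dupuis & Ellis, 1997). First, $\mathbb E_pg\le D_{\rm KL}(p\|q)+\log\mathbb E_qe^g$ for every measurable $g\ge0$. Second, the sets $\mathcal K_H=\{p:D_{\rm KL}(p\|q)\le H\}$ are weakly compact.

**Lemma A.1.** *Under Assumption 1,*

$$\mathbb E_qe^{\|\nabla V\|^2/(4L)}\le2^{d/2},\qquad q\,e^{\|\nabla V\|^2/(2L)}\le(L/2\pi)^{d/2},\qquad\mathbb E_p\|\nabla V\|^2\le4L\,D_{\rm KL}(p\|q)+2Ld .$$

*Proof.* The Hessian bound gives

$$q(x)\,e^{\langle h,\nabla V(x)\rangle-L\|h\|^2/2}\le q(x-h).$$

Integrating in $x$ gives $\mathbb E_qe^{\langle h,\nabla V\rangle}\le e^{L\|h\|^2/2}$. Averaging this over $h\sim\mathcal N(0,I/(2L))$ proves the first claim. Integrating the displayed inequality in $h$ proves the second. The third follows from the first and the entropy inequality above. □

**Lemma A.2.** *Let $\|\varphi\|\le1$. Then $\|K\varphi\|\le1$, $\|\nabla K\varphi\|\le1/\sigma$ and $\|\nabla^2K\varphi\|\le\sqrt2/\sigma^2$. If $p\in\mathcal K_H$ and $\sup_x\|T(x)-x\|\le\ell$, then, with $C=C(L,\sigma)$,*

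$$\|b(\varphi,p)\|\le C\sqrt{d+H},\qquad\|b(\varphi,T_\#p)-b(\varphi,p)\|\le C\ell\sqrt{d+H}.$$

*The map $p\mapsto b(\varphi,p)$ is weakly continuous on $\mathcal K_H$. In the setting of Theorem 2(a), $b(\varphi_\theta,p)$ is jointly continuous in $\theta$ and $p\in\mathcal K_H$.*

*Proof.* The first and second partial derivatives of $K\varphi$ are $a^2\sigma^{-1}\mathbb E[\varphi\,\mathrm z_l]$ and $a^3\sigma^{-2}\mathbb E[\varphi\,(\mathrm z_l\mathrm z_n-\delta_{ln})]$. Bessel's inequality gives the derivative bounds.

The integrand $F=\nabla V(K\varphi)^\top-(\nabla K\varphi)^\top$ in (2) therefore satisfies $\|F\|\le\|\nabla V\|+1/\sigma$ and

$$\|F(x')-F(x)\|\le\big(L+\|\nabla V(x)\|/\sigma+\sqrt2/\sigma^2\big)\|x'-x\|.$$

Lemma A.1 now gives both estimates. It also shows that $F$ is uniformly integrable over $\mathcal K_H$, which gives weak continuity. Finally, dominated convergence shows that $F$ is continuous in $\theta$ for each $x$. The Lipschitz bound makes this continuity locally uniform in $x$, and joint continuity follows. □

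For $p$ with finite KL divergence to $q$, define

$$\mathcal S_p(\omega)=\mathbb E_p\big[(\nabla V(\mathbf x)-i\omega)e^{i\langle\omega,\mathbf x\rangle}\big].$$

This is the Fourier transform of the distribution $\nabla p+p\nabla V$.

**Lemma A.3.** *Let $D_{\rm KL}(p\|q)<\infty$. If $\mathcal S_p=0$ almost everywhere, then $p=q$. The same holds if $b(u,p)=0$ for all $u$ in a separating family, or for almost all $u$ under a separating law. The units in the last hidden layer of a fully connected tanh network with biases form a separating family as the weights vary.*

*Proof.* If $\mathcal S_p=0$, then $\nabla(e^Vp)=0$ in distributions, so $p=q$.

Under the second hypothesis, the finite vector measure $\mathbb E[\boldsymbol\xi;\,\mathbf y\in\cdot\,]$ vanishes. By (2), its Fourier transform at $\omega/a$ equals $ae^{-\sigma^2\|\omega\|^2/(2a^2)}\mathcal S_p(\omega)$. Hence $\mathcal S_p=0$.

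For the last claim we follow Cybenko (1989). The family contains $t(\langle w,y\rangle+\beta)$ for all $w,\beta$, where $t$ is an iterate of tanh. Taking $w=0$ shows that an annihilating measure has total mass zero. Scaling $(w,\beta)$ to infinity shows that it vanishes on half-spaces, apart from countably many offsets in each direction. All its one-dimensional projections therefore vanish, and so does its Fourier transform. □

## B PROOF OF THEOREM 1

**Step 1: the transport layer.** Write $\gamma=\gamma_k$, $b_k=b(\varphi_k,p_k)$ and $A=\gamma W_k\nabla\psi_k$. By Assumption 3, $\|A\|\le\gamma BM\le\frac12$. Thus $T_k$ is a $C^1$ diffeomorphism, and

$$-\log\det(I-A)=\sum_{n\ge1}\frac{\operatorname{tr}A^n}{n}\le\operatorname{tr}A+\|A\|^2 .$$

By the change of variables formula,

$$\begin{aligned}D_{\rm KL}(p_{k+1}\|q)-D_{\rm KL}(p_k\|q)&=\mathbb E_{p_k}\big[V\circ T_k-V-\log\det\nabla T_k\big]\\&\le-\gamma\,\mathbb E_{p_k}\big[\langle\nabla V,W_k\psi_k\rangle-\operatorname{div}(W_k\psi_k)\big]+\gamma^2B^2\big(\tfrac L2+M^2\big).\end{aligned}$$

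All terms are integrable by Lemma A.1. For both kinds of layer, $\mathbb E_k\psi_k=K\varphi_k$ and $\mathbb E_k\nabla\psi_k=\nabla K\varphi_k$. So (2) gives

$$\mathbb E_kD_{\rm KL}(p_{k+1}\|q)\le D_{\rm KL}(p_k\|q)-\gamma\langle W_k,b_k\rangle+C\gamma^2. \tag{8}$$

**Step 2: the output layer.** Let $\Sigma_k=\mathbb E_k[\varphi_k(\mathbf y_k)\varphi_k(\mathbf y_k)^\top]$, so that $0\preceq\Sigma_k\preceq I$. Then $\mathbb E_kG_k=W_k(\Sigma_k+\lambda I)-b_k$. Since $\|G_k\|\le(1+\lambda)B+\|\boldsymbol\xi_k\|$, Lemma A.1 gives $\mathbb E_k\|G_k\|^2\le C(d+\mathcal E_k)$.

Let $\chi_k=W_k-\eta\gamma G_k-W_{k+1}$ be the projection correction. The projection lowers the squared norm by at least $2B\|\chi_k\|$. Hence

$$\mathbb E_k\frac{\|W_{k+1}\|^2-\|W_k\|^2}{2\eta}\le\gamma\langle W_k,b_k\rangle-\gamma\big(\mathbb E_k\|r_k(\mathbf y_k)\|^2+\lambda\|W_k\|^2\big)-\frac B\eta\mathbb E_k\|\chi_k\|+C\gamma^2(d+\mathcal E_k). \tag{9}$$

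Adding (8) and (9) proves (3).

Since $\sum_k\gamma_k^2=S$, the products $\prod_{l<k}(1+C\gamma_l^2)$ are bounded. Dividing $d+\mathcal E_k$ by them gives a nonnegative supermartingale. This proves both bounds on $\mathcal E_k$.

For each round, define the following sums over its steps:

$$\ell_j=\sum_k\gamma_k\|W_k\|,\qquad D_j=\sum_k\big(\gamma_k\|W_k\|^2+\|\chi_k\|\big).$$

Cauchy–Schwarz gives $\ell_j^2\le D_j$. Telescoping the sum of (8) and (9) gives

$$\sum_j\mathbb E\,\ell_j^2\le\sum_j\mathbb E D_j\le C(d+\mathcal E_0). \tag{10}$$

No point moves by more than $\ell_j$ during round $j$.

**Step 3: one round.** Fix $j$. Write $n=n_j$, $\gamma=1/n$ and $f_i=f(i/n)$, and index the steps from the start of the round. With $N_i=\mathbb E_iG_i-G_i$, the update reads

$$\gamma b_i=\frac{W_{i+1}-W_i+\chi_i}{\eta}+\gamma W_i(\Sigma_i+\lambda I)-\gamma N_i .$$

Multiply by $f_i$ and sum over $i$. Since $f_0=f_n=0$ and $f$ is $16$-Lipschitz,

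$$\Big\|\sum_{i=0}^{n-1}f_i(W_{i+1}-W_i)\Big\|=\Big\|\sum_{i=1}^n(f_i-f_{i-1})W_i\Big\|\le16(\ell_j+\gamma B).$$

Put $\mathcal M_j=\sum_i\gamma f_iN_i$. By orthogonality of martingale differences, $\mathbb E\|\mathcal M_j\|^2\le C(d+\mathcal E_0)/n_j$. Lemma A.2 lets us replace each $b_i$ by $b(\varphi_i,p^{(j)})$, with error at most $C\ell_j\sqrt{d+\mathcal E^{(j)}}$. As $b$ is linear in the features,

$$\|b(\bar\varphi_j,p^{(j)})\|\le C\Big(\sqrt{(d+\mathcal E^{(j)})D_j}+D_j+n_j^{-1}+\|\mathcal M_j\|\Big).$$

If $D_j>1$, we use instead the bound $\|b\|\le C\sqrt{d+\mathcal E^{(j)}}$ from Lemma A.2. In either case,

$$\frac{\|b(\bar\varphi_j,p^{(j)})\|^2}{d+\mathcal E^{(j)}}\le C\big(D_j+n_j^{-2}+\|\mathcal M_j\|^2\big).$$

Taking expectations, summing over $j$ and using (10) proves (4). □

## C PROOF OF THEOREM 2

By (10), $\ell_j\to0$ almost surely. It therefore suffices to prove weak convergence of $p^{(j)}$.

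**Part (a).** Fix a weakly open set $U\ni q$ and $H>0$. The set $\mathcal K_H\setminus U$ is compact. By Lemmas A.2 and A.3, there are a finite set $\Theta$ and constants $c,\varepsilon\in(0,1]$ with the following property. For each $p\in\mathcal K_H\setminus U$, some $\theta^*\in\Theta$ satisfies

$$\|b(\varphi_{\theta^*},p)\|\ge2c,\qquad\|b(\varphi_\theta,p)-b(\varphi_{\theta^*},p)\|\le c\quad\text{whenever }\|\theta-\theta^*\|\le\varepsilon. \tag{11}$$

Let $E_j=\{p^{(j)}\in\mathcal K_H\setminus U,\ \|\theta^{(j)}\|\le H\}$. Condition on the past at the start of round $j$, assume that $E_j$ holds, and choose $\theta^*$ for $p^{(j)}$. We show that, with probability bounded below, the parameters stay within $\varepsilon$ of $\theta^*$ throughout the second half of the round.

Let the reference path $\vartheta_i$ move linearly from $\theta^{(j)}$ to $\theta^*$ during the first half of the round, and stay at $\theta^*$ afterwards. Then

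$$\theta_{i+1}-\vartheta_{i+1}=\theta_i-\vartheta_i+\tau\sqrt\gamma\,(\boldsymbol\zeta_i+\sqrt\gamma\,h_i),\qquad h_i=-\frac1\tau\Big(\alpha\theta_i+g_i+\frac{\vartheta_{i+1}-\vartheta_i}{\gamma}\Big).$$

Whenever $\|\theta_i-\vartheta_i\|\le\varepsilon$, we have $\|h_i\|\le H'$, for a constant $H'$ independent of $j$. Put $\hat h_i=h_i\mathbf 1\{\|h_i\|\le H'\}$, and define a probability measure $\mathbb Q$ by the density

$$Z=\exp\Big(-\sum_i\sqrt\gamma\,\langle\hat h_i,\boldsymbol\zeta_i\rangle-\frac12\sum_i\gamma\|\hat h_i\|^2\Big).$$

Each $\hat h_i$ is determined before $\boldsymbol\zeta_i$ is drawn. Hence $\mathbb EZ^2\le e^{H'^2}$, and under $\mathbb Q$ the vectors $\boldsymbol\zeta_i+\sqrt\gamma\,\hat h_i$ are independent standard Gaussians.

Let $E$ be the event that all partial sums of these vectors, multiplied by $\tau\sqrt\gamma$, have norm at most $\varepsilon$. Then $\mathbb Q(E)\ge c_0$, where $c_0>0$ is the probability that Brownian motion stays within $\varepsilon/\tau$ of the origin on $[0,1]$. By Cauchy–Schwarz, $\mathbb P(E)\ge c_0^2e^{-H'^2}$.

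On $E$, induction gives $\hat h_i=h_i$ and $\|\theta_i-\vartheta_i\|\le\varepsilon$ for all $i$. Since $\bar\varphi_j$ averages over the second half of the round, (11) yields $\|b(\bar\varphi_j,p^{(j)})\|\ge c$.

On $E_j$ we also have $\mathcal E^{(j)}\le H+B^2/(2\eta)$. So (4) implies $\sum_j\mathbb P(E_j)<\infty$, and therefore

$$\limsup_j\mathbb P(p^{(j)}\notin U)\le\sup_j\mathbb P(\mathcal E^{(j)}>H)+\sup_j\mathbb P(\|\theta^{(j)}\|>H).$$

Both terms vanish as $H\to\infty$. For the first, use Theorem 1 and Markov's inequality. For the second, unroll the recursion from an index $k_0$ after which $\alpha\gamma_k\le1$. Then $\theta_k$ is the sum of a vector of norm at most $\|\theta_{k_0}\|+\sup_l\|g_l\|/\alpha$ and a centered Gaussian with covariance at most $(\tau^2/\alpha)I$. Hence the $\theta_k$ are tight.

**Part (b).** The first coordinate of $\bar\varphi_j$ is $u_j$, which is independent of $(p^{(j)},\mathcal E^{(j)})$. Thus (4) gives

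$$\sum_j\mathbb E\left[\frac{\mathrm{KSD}(p^{(j)})^2}{d+\mathcal E^{(j)}}\right]\le C(d+\mathcal E_0).$$

By Cauchy–Schwarz and the bound on $\mathbb E\,\mathcal E^{(j)}$, we get $\sum_j(\mathbb E\,\mathrm{KSD}(p^{(j)}))^2\le C(d+\mathcal E_0)^2$. This implies (5).

Almost surely the energies are bounded, so the same display gives $\mathrm{KSD}(p^{(j)})\to0$. The laws $p^{(j)}$ then lie in some compact set $\mathcal K_H$. By Lemma A.2 and Fatou's lemma, every limit point has zero discrepancy. If $\nu$ is separating, that limit point is $q$, by Lemma A.3. □

## D PROOF OF THEOREM 3

**Notation.** In this section, constants may also depend on $d$. They never depend on the mollification scale or on the law being mollified. For a vector field $v$, write $\|v\|_*=\sup\|v\|+\sup\|\nabla v\|$.

Choose a nonnegative Schwartz function of integral one whose Fourier transform is supported in the unit ball. Let $\varrho$ be its convolution with the probability density proportional to $(1+\|z\|^2)^{-(3d+3)/2}$. Then $\hat\varrho$ is supported in the unit ball. The inequality $1+\|z\|\le(1+\|z-z'\|)(1+\|z'\|)$ gives

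$$\varrho(z)\asymp(1+\|z\|)^{-3d-3},\qquad\|\nabla^n\varrho(z)\|\le C(1+\|z\|)^{-n}\varrho(z)\quad(n=1,2). \tag{12}$$

Set $\varrho_R(z)=R^d\varrho(Rz)$, and define

$$\mathcal H_R(p)=\int\sqrt{(p*\varrho_R)\,q},\qquad\mathcal H_\infty(p)=\int\sqrt{pq},\qquad\mathcal N_R(p)^2=\int_{\|\omega\|\le R}\frac{\|\mathcal S_p(\omega)\|^2}{1+\|\omega\|^2}\,d\omega .$$

Since $\mathrm{TV}(p,q)^2\le2(1-\mathcal H_\infty(p))$, it suffices to show that $\mathbb E\,\mathcal H_\infty(p_k)\to1$.

**Lemma D.1 (stability at every scale).** *For each density $p$ and each $R\in(0,\infty]$, there is a linear functional $\Lambda$ on $C^1$ vector fields with $\|v\|_*<\infty$ such that:*

*(i) $|\Lambda v|\le C\|v\|_*$.*

*(ii) If $\|v\|_*\le\frac12$, then $\mathcal H_R((\mathrm{id}+v)_\#p)-\mathcal H_R(p)-\Lambda v\le C\|v\|_*^2$. For $R=\infty$, the same bound holds in absolute value.*

*(iii) For each coordinate vector $e_l$,*

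$$\int_{\|\omega\|\le R}\frac{|\Lambda(e_l\,e^{i\langle\omega,\cdot\rangle})|^2}{1+\|\omega\|^2}\,d\omega\le C .$$

*Proof.* First let $R<\infty$. Let $\mathbf X\sim p$ and $\mathbf Z\sim\varrho$ be independent, so that $\mathbf Y=\mathbf X+\mathbf Z/R$ has density $\rho=p*\varrho_R$. Define

$$m_v(y)=\mathbb E\big[\langle\nabla\log\varrho(\mathbf Z),\,R(v(y)-v(\mathbf X))\rangle\;\big|\;\mathbf Y=y\big],$$

$$\Lambda v=\int\sqrt{\rho q}\,\Big(\operatorname{div}v-\tfrac12\langle v,\nabla V\rangle+\tfrac12m_v\Big).$$

We have $R\|v(\mathbf Y)-v(\mathbf X)\|\le\|v\|_*\|\mathbf Z\|$, so (12) gives $|m_v|\le C\|v\|_*$. Cauchy–Schwarz and Lemma A.1 then prove (i).

For (ii), let $T=\mathrm{id}+v$. Changing variables by $T$ gives

$$\mathcal H_R(T_\#p)=\int\det\nabla T(y)\,\sqrt{q(Ty)}\,\Big(\int\varrho_R(Ty-Tx)\,p(x)\,dx\Big)^{1/2}dy .$$

If $\|e\|\le\|v\|_*\|z\|\le\|z\|/2$, then Taylor's formula and (12) give

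$$\varrho(z+e)\le\varrho(z)\big(1+\langle\nabla\log\varrho(z),e\rangle+C\|v\|_*^2\big).$$

Apply this with $z=R(y-x)$ and $e=R(v(y)-v(x))$. Since $\sqrt{1+t}\le1+t/2$, the last factor of the integrand is at most $\sqrt{\rho(y)}\,(1+\frac12m_v(y)+C\|v\|_*^2)$. The other two factors satisfy

$$\det\nabla T=1+\operatorname{div}v+O(\|v\|_*^2),\qquad\sqrt{q\circ T}=\sqrt q\,\Big(1-\tfrac12\langle v,\nabla V\rangle+O\big(\|v\|_*^2e^{\|\nabla V\|}\big)\Big).$$

Multiply the three estimates. The remainder is integrable, because $\int\sqrt{\rho q}\,e^{\|\nabla V\|}\le(\mathbb E_qe^{2\|\nabla V\|})^{1/2}\le C$. This proves (ii).

For (iii), we first show that $|\Lambda v|\le C\|v\|_{H^1}$ whenever $v\in H^1$ has Fourier support in the ball of radius $R$. For the first two terms of $\Lambda v$, this follows from $\|\sqrt\rho\|_{L^2}=1$ and the boundedness of $q(1+\|\nabla V\|^2)$, given by Lemma A.1.

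For the third term, write $\nabla v=\nabla v*\beta_R$, where $\beta_R(z)=R^d\beta(Rz)$ and $\beta$ is a Schwartz function with $\hat\beta=1$ on the unit ball. It follows that, for all $x'$ and $y$,

$$\|\nabla v(x')\|\le C(1+R\|x'-y\|)^{d+1}v^*(y),\qquad v^*(y):=\int\frac{R^d\,\|\nabla v(t)\|}{(1+R\|y-t\|)^{d+1}}\,dt .$$

Young's inequality gives $\|v^*\|_{L^2}\le C\|\nabla v\|_{L^2}$. Applying the pointwise bound on the segment from $\mathbf X$ to $y$ gives

$$|m_v(y)|\le Cv^*(y)\,\mathbb E\big[(1+\|\mathbf Z\|)^{d+1}\mid\mathbf Y=y\big].$$

Since $q$ is bounded, Cauchy–Schwarz and Jensen's inequality yield

$$\int\sqrt{\rho q}\,|m_v|\le C\|v^*\|_{L^2}\big(\mathbb E(1+\|\mathbf Z\|)^{2d+2}\big)^{1/2}\le C\|\nabla v\|_{L^2}.$$

The moment is finite by (12).

Now extend $\Lambda$ to complex fields, and let $Q$ be the integral in (iii). Take

$$v(x)=e_l\int_{\|\omega\|\le R}\frac{\overline{\Lambda(e_le^{i\langle\omega,\cdot\rangle})}}{1+\|\omega\|^2}\,e^{i\langle\omega,x\rangle}\,d\omega .$$

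Fubini's theorem gives $\Lambda v=Q$, and Plancherel's theorem gives $\|v\|_{H^1}^2=(2\pi)^dQ$. Hence $Q\le C\sqrt Q$, which proves (iii).

For $R=\infty$, we have $\mathcal H_\infty(T_\#p)=\int\sqrt{p\,(q\circ T)\det\nabla T}$. Take $\Lambda v=\frac12\int\sqrt{pq}\,(\operatorname{div}v-\langle v,\nabla V\rangle)$. The expansions of $\det\nabla T$ and $\sqrt{q\circ T}$ are two-sided, which gives (i) and (ii). The $H^1$ bound now needs no restriction on frequencies. So the proof of (iii) applies on every ball, with the same constant. □

**Lemma D.2 (detection).** *Suppose that $\mu_n\in\mathcal K_H$, $R_n\to\infty$ and $\mathcal N_{R_n}(\mu_n)\to0$. Then $\mathcal H_{R_n}(\mu_n)\to1$.*

*Proof.* For each $\omega$, the map $p\mapsto\mathcal S_p(\omega)$ is weakly continuous on $\mathcal K_H$, by Lemma A.1. Fatou's lemma and Lemma A.3 then show that $\mu_n\to q$ weakly.

Put $\rho_n=\mu_n*\varrho_{R_n}$. We can write $\nabla\rho_n=e_n-e_n'$, where

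$$e_n=(\nabla\mu_n+\mu_n\nabla V)*\varrho_{R_n},\qquad e'_n=(\mu_n\nabla V)*\varrho_{R_n}.$$

The support of $\hat\varrho$ gives $\|e_n\|_{H^{-1}}\le C\mathcal N_{R_n}(\mu_n)\to0$. Lemma A.1 gives $\|e'_n\|_{L^1}\le C_H$.

Let $g_t$ be the density of $\mathcal N(0,tI)$, and fix $h\in(0,1]$. The heat equation gives

$$\rho_n-\rho_n*g_h=\Gamma_h*\nabla\rho_n,\qquad\Gamma_h=-\frac12\int_0^h\nabla g_t\,dt,$$

where the convolution includes a scalar product. We have

$$\|\Gamma_h\|_{L^1}\le C\sqrt h,\qquad\|\hat\Gamma_h(\omega)\|=\frac{1-e^{-h\|\omega\|^2/2}}{\|\omega\|}\le\frac{C}{\sqrt{1+\|\omega\|^2}}.$$

Thus $\Gamma_h*e_n\to0$ in $L^2$, while $\|\Gamma_h*e'_n\|_{L^1}\le C_H\sqrt h$. Also, $\rho_n*g_h\to q*g_h$ in $L^1$, by weak convergence and Scheffé's lemma.

Letting $n\to\infty$ and then $h\to0$ shows that $\rho_n\to q$ in $L^1$ on every ball. These are probability densities, so the convergence holds in $L^1(\mathbb R^d)$. The claim follows. □

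**Lemma D.3 (regularity at the start of a stage).** *Let $p^{[s]}$ be the latent law at the start of stage $s$. Then $|\mathcal H_{R_s}(p^{[s]})-\mathcal H_\infty(p^{[s]})|$ is bounded by a deterministic sequence tending to zero.*

*Proof.* By Lemma A.2, each averaged layer satisfies $\|\nabla T_k^{-1}\|_{\rm op}\le1+C\gamma_k$ and $\|\nabla\log\det\nabla T_k\|\le C\gamma_k$. For a probability density $\mu\in W^{1,1}$, the change of variables formula therefore gives

$$1+\|\nabla((T_k)_\#\mu)\|_{L^1}\le e^{C\gamma_k}\big(1+\|\nabla\mu\|_{L^1}\big).$$

Let $t_s=J_1+\dots+J_{s-1}$. Pushforward and convolution are contractions in $L^1$, and $\varrho$ has a finite first moment. Hence

$$\|p^{[s]}*\varrho_{R_s}-p^{[s]}\|_{L^1}\le2\|p_0-\mu\|_{L^1}+\frac{Ce^{Ct_s}}{R_s}\big(1+\|\nabla\mu\|_{L^1}\big).$$

The last term tends to zero by (6), and $\mu$ can be chosen arbitrarily close to $p_0$. To conclude, use $|\mathcal H_R(p)-\mathcal H_\infty(p)|\le\|p*\varrho_R-p\|_{L^1}^{1/2}$. □

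**Proof of Theorem 3.** Take $s$ large enough that $1/J_s\le\kappa_s\le2/J_s$. All sums over $j$ below run over the rounds of stage $s$. By (7),

$$Ku_j(x)=\frac{a\,e^{-\sigma^2R_s^2/(2a^2)}}{\sqrt{1+\|\omega\|^2}}\cos(\langle\omega,x\rangle+\phi).$$

Hence, for any real linear functional $\Phi$ determined before $u_j$ is drawn,

$$\mathbb E_{u_j}|\Phi(Ku_j)|^2=\frac{\kappa_s}2\int_{\|\omega\|\le R_s}\frac{|\Phi(e^{i\langle\omega,\cdot\rangle})|^2}{1+\|\omega\|^2}\,d\omega. \tag{13}$$

*Step 1: some round has mollified affinity close to one.* By (2) and (13),

$$\mathbb E_{u_j}\|b(u_j,p^{(j)})\|^2=\frac{\kappa_s}2\,\mathcal N_{R_s}(p^{(j)})^2.$$

The series (4) converges, so

$$\frac1{J_s}\sum_j\mathbb E\left[\frac{\mathcal N_{R_s}(p^{(j)})^2}{d+\mathcal E^{(j)}}\right]\to0\qquad\text{as }s\to\infty.$$

Let $j(s)$ be a round of stage $s$ that minimizes the expectation. This choice is deterministic. The energies are bounded in probability, so $\mathcal N_{R_s}(p^{(j(s))})\to0$ in probability. Lemma D.2 then gives

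$$\mathbb E\,\mathcal H_{R_s}(p^{(j(s))})\to1. \tag{14}$$

*Step 2: the affinities change little within a stage.* Consider round $j$, or any initial segment of it. Write its layers as $\mathrm{id}+v_i$, with $v_i=-\gamma W_iK\varphi_i$. By Lemma A.2, $\|v_i\|_{C^2}\le C\gamma\|W_i\|$.

Let $U_i$ be the composition of the layers of the round that precede layer $i$. Since $\ell_j\le B$, the chain rule gives $\|U_i-\mathrm{id}\|_*\le C\ell_j$. Therefore $\|v_i\circ U_i-v_i\|_*\le C\gamma\|W_i\|\ell_j$. The total displacement $v=\sum_iv_i\circ U_i$ thus satisfies

$$\|v\|_*\le C\ell_j,\qquad\Big\|v-\sum_iv_i\Big\|_*\le C\ell_j^2 .$$

By (7), we can write $\sum_iv_i=\bar w\,Ku_j+v'$, where $\bar w\in\mathbb R^d$, $\|\bar w\|\le\ell_j$ and $\|v'\|_*\le C\ell_j/\sqrt{J_s}$.

Let $\Lambda$ be the functional of Lemma D.1 for $p^{(j)}$ and $R\in\{R_s,\infty\}$. Put $\Lambda_j^2=\sum_l|\Lambda(e_lKu_j)|^2$. By (13) and Lemma D.1(iii), $\mathbb E\Lambda_j^2\le C/J_s$. Parts (i) and (ii) of the lemma give

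$$\mathcal H_R\big((\mathrm{id}+v)_\#p^{(j)}\big)-\mathcal H_R(p^{(j)})\le\ell_j\big(\Lambda_j+CJ_s^{-1/2}\big)+C\ell_j^2. \tag{15}$$

If $\|v\|_*>\frac12$, then $\ell_j$ is bounded below by a positive constant. In that case (15) holds after enlarging $C$, because $0\le\mathcal H_R\le1$. For $R=\infty$, (15) also holds in absolute value.

Let $\varepsilon_s=\sum_j\mathbb E\,\ell_j^2$, which tends to zero by (10). By Cauchy–Schwarz, the expected sum of the right side of (15) over the stage is at most $C(\sqrt{\varepsilon_s}+\varepsilon_s)$. This tends to zero.

*Step 3: conclusion.* Sum (15) with $R=R_s$ over the rounds of stage $s$ that precede $j(s)$. Together with (14), this gives $\mathbb E\,\mathcal H_{R_s}(p^{[s]})\to1$. By Lemma D.3, $\mathbb E\,\mathcal H_\infty(p^{[s]})\to1$.

Summing the two-sided form of (15) with $R=\infty$ extends this convergence to every step of the stage. Hence $\mathbb E\,\mathrm{TV}(p_k,q)\to0$. Finally, $\Psi_k$ is a diffeomorphism, so $\mathrm{TV}((\Psi_k^{-1})_\#q,\,p_0)=\mathrm{TV}(q,p_k)$. □
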